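# Having a Memoryless Value Is $\Sigma^1_2$-Complete in Computable Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brázdil, Kučera and Novotný proved that countable turn-based stochastic games with non-negative total rewards are determined in memoryless strategies when the minimizer has finitely many choices in every vertex. We show that this sufficient condition cannot be improved to a simple characterization. In computable games, the existence of a memoryless value in a given vertex is $\Sigma^1_2$-complete, already for reachability. The same holds for finite-memory values. The proof rests on a game with vertices $a_1,a_2,\dots$ in each of which some memoryless strategy wins with probability arbitrarily close to $1$. Yet a strategy with $m$ memory modes guarantees a positive probability in at most $m$ of them, even with randomization and a step counter. In particular, two good memoryless strategies cannot always be merged. We also determine which families of initial vertices can be served by memoryless strategies in computable reachability games: exactly the non-empty, downward closed $\Sigma^1_2$ families.

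## 1 Introduction

A turn-based stochastic game is played on a countable directed graph whose vertices are divided among Player $\Box$, Player $\Diamond$ and chance. Player $\Box$ maximizes the expected sum of non-negative rewards along the run, and Player $\Diamond$ minimizes it. The probability of reaching a target is a special case. Strategies are memoryless (M) or history-dependent (H), and deterministic (D) or randomized (R). A vertex has a *$T$-value*, for a strategy type $T$, if

$$\sup_{\sigma\in T_\Box}\inf_{\pi\in T_\Diamond}\mathbb E_v^{\sigma,\pi}[\mathit{Payoff}]\;=\;\inf_{\pi\in T_\Diamond}\sup_{\sigma\in T_\Box}\mathbb E_v^{\sigma,\pi}[\mathit{Payoff}].\tag{1}$$

Brázdil, Kučera and Novotný [2] showed that HR- and HD-values always exist and agree. They also showed that MD- and MR-values exist in *$\Diamond$-finitely-branching* games, where every vertex of Player $\Diamond$ has finitely many successors, and they gave a game outside this class where these values do not exist. Finite branching is clearly not necessary. One would therefore like a criterion, in terms of the graph and its HR-values, for the existence of a memoryless value.

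A related question is whether strategies for different initial vertices can be merged. For reachability without Player $\Diamond$, one MD strategy is $\varepsilon$-optimal in all vertices at once (Ornstein [7]). In $\Diamond$-finitely-branching reachability games, this remains true for every *finite* set of vertices [3, Lemma 5]. It fails for infinite sets, as shown by Nowak and Raghavan [6] for concurrent games and by Kiefer, Mayr, Shirmohammadi and Totzke [3, Theorem 7] for turn-based games. In finitely branching games, one bit of memory repairs this failure [3, Theorem 6].

The paper [3] is the closest to ours. It also answers the question left open in [2], by constructing an infinitely branching game that Player $\Box$ wins almost surely, but where finite private memory and a step counter guarantee nothing [3, Theorem 2]. Thus simple strategies can fail. We study the structure of the cases in which they succeed.

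**Our contribution:** All our examples are computable reachability games in which only Player $\Diamond$ has infinitely branching vertices.

- There is a game in which every vertex has an MD-value equal to its HR-value, but every memoryless strategy guarantees $0$ in one of two fixed vertices of value $1$. So a single new vertex with two successors can destroy memoryless determinacy. More generally, $m$ memory modes serve exactly $m$ out of infinitely many designated vertices.
- Every non-empty, downward closed $\Sigma^1_2$ family of sets of integers occurs as the family of sets of initial vertices that share near-optimal MD strategies. No other family occurs in a computable reachability game.
- In computable games, having an MD-, MR- or finite-memory value is $\Sigma^1_2$-complete. Hence no criterion is logically simpler than definition (1). In particular, none is arithmetical in the game and its HR-values.
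- For every $\Delta^1_2$ set $D$, there is a vertex of MD-value $1$ with computable $\varepsilon$-optimal HD strategies, where every MD strategy with a positive guarantee computes $D$. The class $\Delta^1_2$ cannot be enlarged.

The main argument applies Sperner's lemma to the transfinite iteration of a Bellman operator. The iteration is adapted from [2], where it is used to construct good strategies.

## 2 Preliminaries

We write $\mathbb N$ and $\mathbb N_0$ for the positive and the non-negative integers. Sequences are indexed from $0$, and $z|n$ is the prefix of $z$ with $n$ entries.

A *game* consists of a countable set $V=V_\Box\uplus V_\Diamond\uplus V_\bigcirc$, a transition relation $\to$ in which every vertex has a successor, and a positive distribution on the successors of each $v\in V_\bigcirc$. Transitions that get probability $0$ in our constructions are omitted. The *length* of a finite path is its number of transitions.

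Given non-negative rewards on vertices, $\mathit{Acc}$ is their sum along a run. In a *reachability game*, the payoff is $1$ if a target vertex is visited and $0$ otherwise, and we denote its expectation by $\mathcal P_v^{\sigma,\pi}$. Reachability is a special case of $\mathit{Acc}$ [2, Section 2].

**Strategies.** An HR strategy assigns a distribution on successors to every finite path ending in a vertex of its owner. It is *memoryless* if it depends only on the last vertex, and *Markov* if it depends only on the last vertex and the length. Our lower bounds use the following measure of memory.

**Definition 1.** A strategy $\sigma\in\mathrm{HR}_\Box$ *favours* a successor $u$ of $v\in V_\Box$ at time $n$ if $\sigma(w)(u)>1/2$ for some path $w$ of length $n$ ending in $v$. It has *width at most $m$* if, for all $n$ and $v$, it favours at most $m$ successors of $v$ at time $n$.

A strategy *with $m$ modes* keeps a private mode in $\{1,\dots,m\}$, whose initial value may depend on the initial vertex. It draws its move from a distribution determined by the mode, the current vertex and the number of steps taken. After each step it updates the mode, possibly at random.

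Conditioning on the path gives an equivalent HR strategy $\sigma$. Each $\sigma(w)$ is a convex combination of $m$ distributions that depend only on the length and the last vertex of $w$. Each of these exceeds $1/2$ on at most one successor. Hence *a strategy with $m$ modes has width at most $m$*. In particular, MR strategies have width at most $1$.

The types FD and FR consist of the deterministic and the randomized strategies with finitely many modes that do not use the number of steps.

**Values, guarantees.** The left and right sides of (1) are the *lower* and *upper $T$-value*. In a reachability game, the *guarantee* of $\sigma$ in $v$ is $\inf_{\pi\in\mathrm{HR}_\Diamond}\mathcal P_v^{\sigma,\pi}$. We call $\sigma$ *$\varepsilon$-optimal* in $v$ if its guarantee is at least $\mathrm{Val}_{\mathrm{HR}}(v)-\varepsilon$. We use two results of [2].

- **(G1)** Every vertex has an HR-value. These values form the least fixed point of the Bellman operator, which adds the reward of a vertex to the supremum, infimum or average over its successors.
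- **(G2)** In a $\Diamond$-finitely-branching game, for every $v$ and $\varepsilon>0$, Player $\Box$ has an MD strategy that is $\varepsilon$-optimal in $v$.

The *clocked version* $G^+$ of a game $G$ has vertices $(n,v)\in\mathbb N_0\times V$ and transitions $(n,v)\to(n+1,u)$ for $v\to u$. Owners, probabilities and targets are inherited. We identify $v$ with $(0,v)$, so that plays from $v$ in the two games correspond. A strategy of width at most $m$ in $G^+$ induces one in $G$. A deterministic Markov strategy in $G$ becomes an MD strategy in $G^+$.

**Definability.** A game is *computable* if its vertices, owners, transitions and targets are decidable, and its probabilities and rewards are given by computable rational-valued functions.

A set is $\Sigma^1_2$ if it is defined by a formula $\exists f\,\forall g\,\varphi$, where $f,g$ range over integer sequences and $\varphi$ is arithmetical. The complements of such sets are $\Pi^1_2$, and sets of both kinds are $\Delta^1_2$. The class $\Delta^1_2$ contains all $\Sigma^1_1$ and $\Pi^1_1$ sets. For $z\in\{0,1\}^\omega$, put $A(z)=\{i\in\mathbb N: z(2i)=1\}$. The following facts are standard [5, Chapters 3 and 4].

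- **(D1)** $\Sigma^1_2$ is closed under conjunction, disjunction and integer quantifiers. There is a $\Sigma^1_2$ subset of $\mathbb N$ that is complete under many-one reductions, and it is not $\Pi^1_2$.
- **(D2)** For every $\Sigma^1_2$ family $\mathcal F$ of subsets of $\mathbb N$, there is a non-empty decidable tree $\Theta\subseteq\bigcup_n\{0,1\}^n\times\mathbb N_0^n$ such that $\mathcal F=\{A(z):z\in C\}$, where
$$C=\{z\in\{0,1\}^\omega:\ \forall f\in\mathbb N_0^\omega\ \exists n\ (z|n,f|n)\notin\Theta\}.$$
This is the tree normal form, with the existential witness stored in the odd positions of $z$.
- **(D3)** Every non-empty $\Sigma^1_2$ set of integer sequences has a $\Delta^1_2$ element (the Novikov–Kondô–Addison basis theorem).

## 3 Results

The first theorem gives the example on which everything else is built.

**Theorem 2.** *There is a computable reachability game with vertices $a_1,a_2,\dots$ such that:*

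*a) Every vertex has an MD-, MR-, HD- and HR-value, and the four agree. Each $a_i$ has value $1$.*

*b) A strategy of width at most $m$ has a positive guarantee in at most $m$ of the $a_i$. For any $m$ of them and any $\varepsilon>0$, some deterministic strategy with $m$ modes is $\varepsilon$-optimal in all $m$.*

*c) If a vertex of Player $\Diamond$ with successors $a_1$ and $a_2$ is added, then its lower MD- and MR-values are $0$ and its upper MD- and MR-values are $1$.*

The example cannot be strengthened so that MD strategies $\sigma_1,\sigma_2$ win *almost surely* from $a_1,a_2$. Such strategies can always be merged: use $\sigma_1$ in the vertices where its guarantee is $1$, and $\sigma_2$ elsewhere.

The second theorem shows that the conflicts between initial vertices can be prescribed at will.

**Theorem 3.** *Let $\mathcal F$ be a non-empty $\Sigma^1_2$ family of subsets of $\mathbb N$. There is a computable reachability game with a computable sequence of vertices $v_1,v_2,\dots$ such that:*

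*a) $\sup_{\sigma\in\mathrm{MD}_\Box}\mathcal P_{v_i}^{\sigma,\pi}=1$ for all $i$ and all $\pi\in\mathrm{HR}_\Diamond$. For every $\varepsilon>0$, a computable HD strategy guarantees at least $1-\varepsilon$ in all $v_i$.*

*b) For all $A\in\mathcal F$ and $\varepsilon>0$, one MD strategy guarantees at least $1-\varepsilon$ in all $v_i$ with $i\in A$.*

*c) For every $\sigma$ of width at most $m$, there are $A_1,\dots,A_m\in\mathcal F$ such that $\inf_{\pi\in\mathrm{MD}_\Diamond}\mathcal P_{v_i}^{\sigma,\pi}=0$ for all $i\notin A_1\cup\dots\cup A_m$.*

So, for $0<\varepsilon<1$, the least number of modes needed to be $\varepsilon$-optimal on a non-empty set of the $v_i$ equals the least number of members of $\mathcal F$ that cover its indices. For example, if $\mathcal F$ consists of the independent sets of a computable graph, the memory needed for all $v_i$ is the chromatic number of that graph.

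**Theorem 4.** *Let $T\in\{\mathrm{MD},\mathrm{MR},\mathrm{FD},\mathrm{FR}\}$.*

*a) In every computable game with payoff $\mathit{Acc}$, the set of vertices that have a $T$-value is $\Sigma^1_2$.*

*b) There is a computable reachability game in which this set is $\Sigma^1_2$-complete. Hardness holds already among vertices with upper $T$-value $1$ and lower $T$-value $0$ or $1$.*

*c) For every $\Delta^1_2$ set $D\subseteq\mathbb N$, there is a computable reachability game with a vertex of MD-value $1$ in which Player $\Box$ has computable $\varepsilon$-optimal HD strategies for all $\varepsilon>0$, but every MD strategy with a positive guarantee computes $D$. No set outside $\Delta^1_2$ has this property.*

By (G1), $\mathrm{Val}_{\mathrm{HR}}(v)<c$ holds iff some pre-fixed point of the Bellman operator is below $c$ in $v$. This is a $\Sigma^1_1$ condition on $v$ and the rational $c$. Hence every property of vertices that is arithmetical in a computable game and its HR-values is $\Delta^1_2$. By (b), no such property, and indeed no $\Pi^1_2$ property, characterizes the existence of a $T$-value.

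We prove the theorems through a sequence of lemmas.

**The ticket game $K$.** A *ticket* is a triple $(i,x,d)$ with a *label* $i\in\mathbb N$, a *level* $x\in\mathbb Q\cap[0,1)$ and a *deadline* $d\in\mathbb N_0\cup\{\omega\}$. An *offer* is a finite non-empty set of tickets with distinct labels and finite deadlines.

The game has a target $t$ and a sink $s$, both stochastic with a self-loop. Tickets are vertices of Player $\Diamond$. In $(i,x,d)$ she has three kinds of moves.

- **Cash.** She moves to a stochastic vertex that leads to $t$ with probability $x$, and otherwise to $s$.
- **Exchange.** She picks a level $x'\ne x$ and $d'<d$, and moves to a stochastic vertex. If $x'>x$, it leads to $(i,x',d')$ with probability $x/x'$, and otherwise to $s$. If $x'<x$, it leads to $(i,x',d')$ with probability $(1-x)/(1-x')$, and otherwise to $t$.
- **Offer.** She picks $d'<d$, an offer $M\ni(i,x,d')$ and a delay $l\in\mathbb N_0$, and moves to $(M,l)$. For $l>0$, this vertex is stochastic with the single successor $(M,l-1)$.

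The vertex $(M,0)$, written $M$, belongs to Player $\Box$. Its successors are the tickets in $M$.

Finally, for all $i,j\in\mathbb N$ there is a vertex $a_{i,j}$ of Player $\Box$ with successors $a_{i,j+1}$ and $(i,1-2^{-j},\omega)$. We call $a_i=a_{i,1}$ the *entry* with label $i$.

If $t$ and $s$ are given levels $1$ and $0$, cashing and exchanging preserve the expected level. So Player $\Box$ does well by staying with one label. Let $\sigma_{i,j}$ be the MD strategy that moves from $a_{i',j'}$ to a ticket iff $j'\ge j$, and that takes the ticket labelled $i$ from every offer containing one. In other offers it takes the least label.

**Lemma 5.** *For every $\pi$, the pair $(\sigma_{i,j},\pi)$ reaches $t$ from $(i,x,d)$ with probability $x$. Hence it reaches $t$ from $a_i$ with probability $1-2^{-j}$.*

*Proof.* We use induction on $d\le\omega$, for all $x$ and $\pi$ at once. Cashing yields $x$. An offer leads to $(i,x,d')$ with $d'<d$, which yields $x$. An exchange yields either $\frac{x}{x'}\,x'=x$ or $1-\frac{1-x}{1-x'}(1-x')=x$. ∎

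Now let $G$ be any game with the single target $t$ that contains copies of $K$. The copies share $s$ and $t$, and their vertices have no additional outgoing transitions. Fix $\sigma\in\mathrm{HR}_\Box$. For $y:\mathbb N_0\times V\to[0,1]$, put $L(y)(n,t)=1$, and for $v\neq t$ put

$$L(y)(n,v)=\begin{cases}\sup_w\sum_{v\to u}\sigma(w)(u)\,y(n+1,u)&\text{if }v\in V_\Box,\\ \inf_{v\to u}y(n+1,u)&\text{if }v\in V_\Diamond,\\ \sum_{v\to u}\mathit{Prob}(v)(u)\,y(n+1,u)&\text{if }v\in V_\bigcirc.\end{cases}$$

Here $w$ ranges over the paths of length $n$ ending in $v$, and empty suprema are $0$. For every ordinal $\alpha$, let $y^\alpha=\sup_{\beta<\alpha}L(y^\beta)$. This sequence is non-decreasing and $L$ is monotone, so

$$y^\alpha\le y^{\alpha+1}=L(y^\alpha).\tag{2}$$

The sequence is eventually constant, equal to a fixed point $y^*$ of $L$. By induction, $y^\alpha(n,s)=0$ for all $\alpha$ and $n$. The next lemma follows the construction of strategies for Player $\Diamond$ in [2].

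**Lemma 6.** *For every $\varepsilon>0$, Player $\Diamond$ has a deterministic Markov strategy $\pi$ such that, after any path of length $n$ ending in $v$, the pair $(\sigma,\pi)$ reaches $t$ with probability at most $y^*(n,v)+\varepsilon$.*

*Proof.* In a vertex $u$ at time $k$, let $\pi$ choose $u'$ with $y^*(k+1,u')\le y^*(k,u)+\varepsilon2^{-k-1}$. Let $u_k$ be the vertex at time $k\ge n$ when the play continues from the given path. Since $y^*=L(y^*)$,
$$\mathbb E[y^*(k+1,u_{k+1})]\le\mathbb E[y^*(k,u_k)]+\varepsilon2^{-k-1}.$$
As $y^*(k,t)=1$, the probability of $u_k=t$ is at most $y^*(n,v)+\varepsilon$ for every $k$. The claim follows because $t$ is absorbing. ∎

A label $i$ is *alive* in a copy of $K$ if its entry in that copy satisfies $y^*(n,a_i)>0$ for some $n$. Otherwise it is *dead*. The following lemma is the core of the paper, and is proved in Appendix A.

**Lemma 7.** *If $\sigma$ has width at most $m$, then at most $m$ labels are alive in each copy of $K$.*

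The idea is to view the iteration $y^\alpha$ as a race between $m+1$ live labels, whose levels act as handicaps. If a label is strictly ahead at some ordinal, it cannot owe its progress to the other labels, so $\sigma$ must favour it. Sperner's lemma provides levels for which *every* label is ahead at some ordinal. Then $m+1$ tickets are favoured in a single offer.

*Proof of Theorem 2.* We take the game $K^+$.

(a) The MD strategy that always cashes holds the probability of reaching $t$ down to the following bounds:

- the level, in a ticket;
- the expected level, in a cash or exchange vertex;
- the largest level in $M$, in $(M,l)$;
- $1$, in $a_{i,j}$.

By Lemma 5, in every such vertex and for every $j$, a suitable $\sigma_{i,j}$ guarantees this bound up to $2^{-j}$. Both strategies are MD and work against all HR strategies. The same holds in $K^+$.

(b) By Lemmas 6 and 7, a strategy $\sigma$ of width at most $m$ in $K^+$ satisfies $\inf_{\pi\in\mathrm{MD}_\Diamond}\mathcal P^{\sigma,\pi}_{a_i}=0$ for all but at most $m$ indices $i$. For the converse, store in the mode which of the $m$ given entries $a_i$ was the initial vertex, and play $\sigma_{i,j}$ with $2^{-j}\le\varepsilon$.

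(c) The lower values are $0$ by the previous paragraph with $m=1$. Fixing $\pi\in\mathrm{MR}_\Diamond$ gives a game without Player $\Diamond$ in which the new vertex has HR-value $1$. By (G2), MD strategies approach $1$ in that game. So the upper values are $1$. ∎

The same lemmas give arbitrary quantitative trade-offs between finitely many vertices.

**Corollary 8.** *Let $Q\subseteq[0,1]^k$ be non-empty, closed and downward closed. There is a reachability game with vertices $u_1,\dots,u_k$ such that $Q$ is the closure of the set of vectors of guarantees of MD strategies in $(u_1,\dots,u_k)$. The same holds for MR strategies.*

*Proof.* Let $c^1,c^2,\dots$ be dense in $Q$. Add to $K$ vertices $u_i$ in which Player $\Box$ chooses $r\in\mathbb N$. A stochastic vertex then leads to $a_r$ with probability $c^r_i$, and otherwise to $s$. Choosing $r$ in all $u_i$ and playing $\sigma_{r,j}$ gives the vector $(1-2^{-j})c^r$.

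For an MR strategy, at most one label is alive. Let $r$ be this label, or any label if none is alive. Then $y^*(0,u_i)\le c_i^r$ for all $i$. By Lemma 6, the vector of guarantees lies below $c^r$, and hence in $Q$.

To keep Player $\Box$ finitely branching, implement the choice of $r$ by an infinite chain of binary choices. The bound $y^\alpha\le c^r_i$ then holds along the chain by induction on $\alpha$. ∎

**The game $G_\Theta$.** We turn to Theorem 3. Let $\Theta$ and $C$ be given by (D2). Take copies $K_0,K_1,\dots$ of $K$, and identify labels with finite binary strings by a computable bijection. The copy $K_l$ will test strings of length $l$.

From $v_i$, the game proceeds as follows. Each vertex records the choices made so far, until a copy of $K$ is entered. The copies are shared by all histories and all $i$.

1. Player $\Diamond$ chooses $k\in\mathbb N_0$ and places $k$ markers on the root of $\Theta$.
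2. In round $n=0,1,\dots$, the markers are on nodes $(b_1,e_1),\dots,(b_k,e_k)$ of length $n$. Player $\Box$ either *waits* or *claims* a string $b\in\{0,1\}^n$. The claim is allowed iff $n>2i$, $b(2i)=1$ and $b\notin\{b_1,\dots,b_k\}$. If he waits, Player $\Diamond$ either moves every marker to a child in $\Theta$, which starts the next round, or moves to $t$.
3. After a claim $b$, Player $\Diamond$ chooses $N\ge|b|$. Player $\Box$ then chooses an extension $b'\in\{0,1\}^N$ of $b$.
4. Player $\Diamond$ chooses $l\le N$ and moves to the entry of $K_l$ with label $b'|l$.

This game is computable, and only Player $\Diamond$ has infinitely many choices anywhere.

For $z\in\{0,1\}^\omega$, define the MD strategy $\tau_{z,j}$ as follows. In round $n$ it claims $z|n$ if this is allowed, and otherwise waits. In stage 3 it chooses $z|N$ if possible, and otherwise pads $b$ with zeros. In $K_l$ it plays $\sigma_{z|l,\,j}$.

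**Lemma 9.** *If $z\in C$ and $i\in A(z)$, then $\tau_{z,j}$ guarantees at least $1-2^{-j}$ in $v_i$. Moreover, for all $i,j$ and $\pi\in\mathrm{HR}_\Diamond$, there is $z\in\{0,1\}^\omega$ with $\mathcal P_{v_i}^{\tau_{z,j},\pi}\ge1-2^{-j}$.*

*Proof.* Let $z(2i)=1$. By Lemma 5, once stage 2 ends, $\tau_{z,j}$ reaches $t$ with conditional probability at least $1-2^{-j}$.

If stage 2 never ends, the markers trace infinite branches $(z_1,f_1),\dots,(z_k,f_k)$ of $\Theta$. Under $\tau_{z,j}$ we then have $z|n\in\{z_1|n,\dots,z_k|n\}$ for all $n>2i$. Hence $z\in\{z_1,\dots,z_k\}$, and so $z\notin C$. This proves the first assertion.

For the second, let $\mu$ be the measure on runs from $v_i$ given by $\pi$ and the strategy that always waits. Let $E_{z,r}$ be the event that stage 2 never ends, $k\ge r$ and $z_r=z$. For fixed $r$, these events are pairwise disjoint. So $\mu(\bigcup_rE_{z,r})=0$ for all but countably many $z$. Choose such a $z$ with $z(2i)=1$.

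The strategy $\tau_{z,j}$ waits until it can claim a prefix of $z$. Hence the probability that stage 2 never ends under $(\tau_{z,j},\pi)$ is at most $\mu(\bigcup_rE_{z,r})=0$. ∎

Now fix $\sigma$ of width at most $m$ in $G_\Theta$. Let $S$ be the set of strings $b$ such that $b|l$ is alive in $K_l$ for every $l\le|b|$. By Lemma 7, $S$ is a tree with at most $m$ strings of each length. Therefore the set $Z$ of its infinite branches has at most $m$ elements.

**Lemma 10.** *Suppose that $i\notin A(z)$ for all $z\in Z\cap C$. Then for every $\varepsilon>0$ there is a deterministic Markov strategy $\pi$ with $\mathcal P^{\sigma,\pi}_{v_i}\le\varepsilon$.*

*Proof.* Let $Z\setminus C=\{z_1,\dots,z_k\}$, and choose $f_r$ so that $(z_r,f_r)$ is an infinite branch of $\Theta$. Player $\Diamond$ takes $k$ markers and moves them along these branches. If Player $\Box$ never claims, then $t$ is not reached.

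Suppose that he claims $b$. No element of $Z\setminus C$ extends $b$, because $b$ avoids the markers. No element of $Z\cap C$ extends $b$, because $b(2i)=1$. By König's lemma, there is $N\ge|b|$ such that no string of length $N$ in $S$ extends $b$.

Player $\Diamond$ chooses the least such $N$. The answer $b'$ lies outside $S$, so she can choose the least $l$ such that $b'|l$ is dead in $K_l$. Inside the copies she follows the strategy of Lemma 6, which bounds the conditional probability of reaching $t$ by $\varepsilon$. ∎

*Proof of Theorem 3.* We take the game $G_\Theta^+$. Lemma 9 gives (b) and the first part of (a). Lemma 10 gives (c), with the sets $A(z)$ for $z\in Z\cap C$, padded by arbitrary members of $\mathcal F$.

For the second part of (a), note that some claim is allowed as soon as $n>2i$ and $2^{n-1}>k$. Player $\Box$ makes the lexicographically least claim at the first opportunity, and pads it with zeros. When a copy is entered with label $b''$, he remembers $b''$ and plays $\sigma_{b'',j}$. This strategy is computable and guarantees at least $1-2^{-j}$. ∎

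Given a reachability game and vertices $v_1,v_2,\dots$, call $A\subseteq\mathbb N$ *compatible* if for every $\varepsilon>0$ one MD strategy is $\varepsilon$-optimal in all $v_i$ with $i\in A$.

**Corollary 11.** *A family of subsets of $\mathbb N$ is the family of compatible sets for some computable reachability game and computable sequence of vertices iff it is non-empty, downward closed and $\Sigma^1_2$.*

*Proof.* Sufficiency is Theorem 3 with $m=1$. Conversely, the empty set is compatible, and so are the subsets of a compatible set. Compatibility is $\Sigma^1_2$ by Appendix B. ∎

*Proof of Theorem 4.* Item (a) and the last sentence of (c) are proved in Appendix B.

(b) Let $P\subseteq\mathbb N$ be $\Sigma^1_2$-complete, and apply Theorem 3 to $\mathcal F=\{\{i\}:i\in P\}$. The type $T$ includes all MD strategies, and each member of $T_\Box$ has finite width. So the upper $T$-value of every $v_i$ is $1$. Its lower $T$-value is $1$ if $i\in P$, and $0$ otherwise. Thus $i\mapsto v_i$ is the required reduction.

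(c) Let $A=\{1\}\cup\{i+1:i\in D\}$. Both $A$ and its complement are $\Sigma^1_2$, so the family $\mathcal F=\{A\}$ is $\Sigma^1_2$ by (D1). In the corresponding game $G^+_\Theta$, the vertex $v_1$ has MD-value $1$ and computable $\varepsilon$-optimal HD strategies.

Let $\sigma$ be an MD strategy with a positive guarantee in $v_1$. It induces a deterministic strategy of width at most $1$ in $G_\Theta$. By Lemma 10, the tree $S$ has a branch $z\in C$. By Lemma 7, $S$ consists exactly of the prefixes of $z$.

Let Player $\Diamond$ choose $k=0$ and never move to $t$ in stage 2. Then $\sigma$ eventually claims some $b$, since its guarantee is positive. For each $N\ge|b|$, its answer $b'$ lies in $S$. Otherwise Player $\Diamond$ could force a visit to a dead entry, and the guarantee would be $0$ by Lemma 6. Hence $b'=z|N$. So $\sigma$ computes $z$, and therefore also $A(z)=A$ and $D$. ∎

## 4 Conclusions

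The memoryless determinacy theorem of [2] cannot be extended to an exact criterion simpler than the definition. In computable games the property is $\Sigma^1_2$-complete, and it is not preserved by a binary choice between two vertices that have it. The complexity remains the same with randomization or finite memory.

Our games have infinitely many infinitely branching vertices, while the counterexample in [2] has only one. We leave open whether two near-optimal memoryless strategies can always be merged in reachability games with finitely many such vertices. We also do not know whether the existence of a memoryless value is decidable for infinitely branching one-counter games.

# Technical Appendix

## A Proof of Lemma 7

**Lemma 7.** *If $\sigma$ has width at most $m$, then at most $m$ labels are alive in each copy of $K$.*

Fix a copy of $K$. For every ordinal $\alpha$, define

$$f^\alpha(i,x,d)=\sup_n y^\alpha(n,(i,x,d)),\qquad g_i^\alpha(x)=\inf_{d\in\mathbb N_0}f^\alpha(i,x,d).$$

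The set of successors of $(i,x,d)$ grows with $d\le\omega$. So for every $y$, the number $L(y)(n,(i,x,d))$ is non-increasing in $d$. The same then holds for $f^\alpha(i,x,d)$. Therefore

$$g_i^\alpha(x)=\lim_{d\to\infty}f^\alpha(i,x,d)\ \ge\ f^\alpha(i,x,\omega).\tag{3}$$

We first show that the functions $g_i^\alpha$ are continuous, uniformly in $\alpha$.

**Lemma 12.** *We have $g_i^\alpha(0)=0$, and for all levels $x<x'$,*
$$g_i^\alpha(x)\le g_i^\alpha(x')\le g_i^\alpha(x)+\frac{x'-x}{1-x}.$$

*Proof.* We apply (2) twice, first in a ticket and then in one of its stochastic successors. Cashing a ticket of level $0$ leads to $s$, so $g_i^\alpha(0)=0$. The two kinds of exchange give, for finite $d$,

$$y^\alpha(n,(i,x,d+1))\le\tfrac{x}{x'}\,y^\alpha(n+2,(i,x',d)),$$
$$y^\alpha(n,(i,x',d+1))\le\tfrac{1-x'}{1-x}\,y^\alpha(n+2,(i,x,d))+\tfrac{x'-x}{1-x}.$$

Bound both coefficients by $1$, take the supremum over $n$, and let $d\to\infty$. ∎

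Suppose, for a contradiction, that $k=m+1$ labels are alive. For ease of notation, call them $1,\dots,k$.

If $y^*$ vanished on all tickets $(i,x,\omega)$ at all times, then by induction on $\alpha$ every $y^\alpha$ would vanish on all $a_{i,j}$, and $i$ would be dead. So, by (3) and Lemma 12, there is a rational $p\in(0,1)$ such that

$$g_i^\alpha(p)>0\quad\text{for all }i\le k\text{ and all sufficiently large }\alpha.\tag{4}$$

On the rationals in $[0,p]$, each $g_i^\alpha$ is Lipschitz with constant $1/(1-p)$. Extend it continuously to $[0,p]$. For $\vec x\in[0,p]^k$, put

$$h_i^\alpha(\vec x)=\sup\Big(\{0\}\cup\{g_j^\alpha(x_j):j<i\}\cup\{g_j^\beta(x_j):i<j\le k,\ \beta<\alpha\}\Big).$$

The function $h_i^\alpha$ is continuous, being a supremum of functions with a common Lipschitz constant. Hence

$$O_i=\{\vec x\in[0,p]^k:\ g_i^\alpha(x_i)>h_i^\alpha(\vec x)\text{ for some }\alpha\}$$

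is open in $[0,p]^k$. It consists of the vectors of levels for which label $i$ is ahead at some ordinal.

**Lemma 13.** *The set $O_1\cap\dots\cap O_k$ contains a rational point.*

*Proof.* If $\vec x\in O_i$, then $x_i>0$, because $g_i^\alpha(0)=0$.

Next, suppose that some coordinate of $\vec x$ equals $p$. By (4), there is a pair $(\alpha,i)$ with $g_i^\alpha(x_i)>0$. Take the lexicographically least one. Then $h_i^\alpha(\vec x)=0$, and so $\vec x\in O_i$.

Let $\Delta$ be the simplex of probability vectors in $\mathbb R^k$. Let $U_i$ be the preimage of $O_i$ under the continuous map $\vec q\mapsto p\,\vec q/\max_jq_j$ on $\Delta$. We have shown that the open sets $U_i$ cover $\Delta$, and that $q_i>0$ on $U_i$.

We now use the argument of Knaster, Kuratowski and Mazurkiewicz [4], in its form for open sets. By compactness, there is $\delta>0$ such that the $\delta$-ball in $\Delta$ around any point lies in some $U_i$. Triangulate $\Delta$ with cells of diameter less than $\delta$. Colour each vertex $\vec q$ of the triangulation by an index $i$ such that its $\delta$-ball lies in $U_i$. A vertex of colour $i$ has $q_i>0$, so Sperner's lemma gives a cell whose vertices carry all $k$ colours. This cell lies in every $U_i$.

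Thus $\bigcap_iO_i$ is non-empty. It is open in $[0,p]^k$, so it contains a rational point. ∎

Fix a rational $\vec x\in\bigcap_iO_i$. For $\vec d\in\mathbb N_0^k$, let $M(\vec d)$ be the offer $\{(j,x_j,d_j):j\le k\}$. Let $F_i(\vec d,n)$ be the statement that $\sigma$ favours the successor $(i,x_i,d_i)$ of $M(\vec d)$ at time $n$.

We write $\forall^\infty$ for "for all but finitely many" and $\exists^\infty$ for "for infinitely many". Iterating these quantifiers serves here in place of a Ramsey argument, such as the one used against step counters with finite memory in [1].

**Lemma 14.** *For every $i\le k$,*
$$\forall^\infty d_1\ \cdots\ \forall^\infty d_k\ \forall^\infty n:\ F_i(\vec d,n).$$

*Proof.* Since $\vec x\in O_i$, there is $\alpha$ such that $g:=g_i^\alpha(x_i)$ exceeds $h:=h_i^\alpha(\vec x)$. Let $\eta=(g-h)/4$. Suppose that the lemma fails for $i$, so that

$$\exists^\infty d_1\ \cdots\ \exists^\infty d_k\ \exists^\infty n:\ \neg F_i(\vec d,n).\tag{5}$$

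Choose successively witnesses $d_1,\dots,d_i$ for the first $i$ quantifiers in (5). By (3), we can take them so large that

$$f^\alpha(j,x_j,d_j)\le h+\eta\quad(j<i),\qquad f^\alpha(i,x_i,d_i)\le g+\eta.$$

These deadlines stay fixed for the rest of the proof.

Let $\beta<\alpha$ and $n\in\mathbb N_0$ be arbitrary. The bounds above also hold for $f^\beta$, because $f^\beta\le f^\alpha$. For $j>i$ we have $g_j^\beta(x_j)\le h$. So we can choose witnesses $d_{i+1},\dots,d_k$ for the next quantifiers in (5), depending on $\beta$, such that

$$f^\beta(j,x_j,d_j)\le h+\eta\quad(j>i).$$

Finally, choose $n'>n$ such that $F_i(\vec d,n')$ fails, and put $M=M(\vec d)$.

After every path of length $n'$ ending in $M$, the strategy $\sigma$ takes the ticket labelled $i$ with probability at most $1/2$. The function $y^\beta$ is at most $g+\eta$ on that ticket, and at most $h+\eta$ on the others. Since $g>h$, (2) gives

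$$y^\beta(n',M)\le L(y^\beta)(n',M)\le\frac{g+h}{2}+\eta=g-\eta.$$

In the ticket $(i,x_i,d_i+1)$, Player $\Diamond$ can make the offer $M$ with delay $n'-n-1$. Applying (2) along the delay vertices, we obtain

$$L(y^\beta)\big(n,(i,x_i,d_i+1)\big)\le y^\beta\big(n+1,(M,n'-n-1)\big)\le y^\beta(n',M)\le g-\eta.$$

The deadline $d_i$ depends on neither $\beta$ nor $n$. Taking the supremum over all $\beta<\alpha$ and all $n$ therefore yields $f^\alpha(i,x_i,d_i+1)\le g-\eta$. This contradicts $g=\inf_d f^\alpha(i,x_i,d)$. ∎

A finite intersection of cofinite sets is non-empty. So Lemma 14 lets us choose successively $d_1,\dots,d_k,n$ such that $F_i(\vec d,n)$ holds for all $i\le k$ simultaneously. Then $\sigma$ favours $m+1$ successors of $M(\vec d)$ at time $n$, although it has width at most $m$. This proves Lemma 7. ∎

## B The definability upper bounds

Fix a computable game. A strategy of any of the types MD, MR, FD, FR and HR is described by countably many real numbers. It can therefore be coded by an integer sequence, and the valid codes of each type form an arithmetical set.

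The expected payoff $\mathbb E_v^{\sigma,\pi}$ is a countable sum of non-negative terms, one for each finite path from $v$. Each term is computable from the codes, uniformly in the path. Hence the inequalities below are arithmetical in the codes.

**Theorem 4(a).** Let $\phi(x)=x/(1+x)$ and $\phi(\infty)=1$. The map $\phi$ is an increasing homeomorphism from $[0,\infty]$ onto $[0,1]$. The lower $T$-value never exceeds the upper one. So $v$ has a $T$-value iff

$$\forall r\in\mathbb N\ \ \exists\sigma\in T_\Box,\ \pi\in T_\Diamond\ \ \forall\sigma'\in T_\Box,\ \pi'\in T_\Diamond:\quad\phi(\mathbb E_v^{\sigma',\pi})\le\phi(\mathbb E_v^{\sigma,\pi'})+1/r.$$

This is $\Sigma^1_2$ by (D1).

**Corollary 11.** An HR strategy can depend on the initial vertex. So, by (G1), for every $\varepsilon>0$ Player $\Diamond$ has one HR strategy that holds the outcome down to $\mathrm{Val}_{\mathrm{HR}}(v)+\varepsilon$ in every vertex $v$. It follows that $A$ is compatible iff

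$$\forall r\in\mathbb N\ \ \exists\sigma\in\mathrm{MD}_\Box,\ \pi\in\mathrm{HR}_\Diamond\ \ \forall\sigma'\in\mathrm{HR}_\Box,\ \pi'\in\mathrm{HR}_\Diamond\ \ \forall i\in A:\quad\mathcal P_{v_i}^{\sigma',\pi}\le\mathcal P_{v_i}^{\sigma,\pi'}+1/r.$$

This is again $\Sigma^1_2$.

**The last sentence of Theorem 4(c).** Let $v$ have MD-value $1$ in a computable reachability game, and let $D$ be computed by every MD strategy with a positive guarantee in $v$. Consider the set of MD strategies $\sigma$ such that

$$\exists r\in\mathbb N\ \ \forall\pi\in\mathrm{HR}_\Diamond:\quad\mathcal P_v^{\sigma,\pi}\ge1/r.$$

This set is $\Sigma^1_2$. If it is non-empty, then it has a $\Delta^1_2$ member by (D3). That member computes $D$, so $D$ is $\Delta^1_2$.

Non-emptiness needs a comment, because the MD-value only refers to MD opponents, whereas guarantees refer to all opponents. The property in Theorem 4(c) must be read non-vacuously, that is, as including the existence of an MD strategy with a positive guarantee. The games constructed there meet this requirement by Theorem 3(b), and the optimality of $\Delta^1_2$ is claimed only in this sense. ∎
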